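# Approximation Schemes for GPU-CPU Offloading in Deep Neural Network Training

Claude

*Autonomous unpublished manuscript*

## Abstract

When the activations of a neural network do not fit in GPU memory, some of them can be sent to the CPU and fetched back for the backward phase. Beaumont, Eyraud-Dubois and Shilova proved that minimizing the duration of a training step is strongly NP-hard for a chain of layers with one channel and uninterrupted transfers of whole activations. We determine the approximability of this problem. For an instance $I$ with $n$ layers, we compute a $(1+\varepsilon)$-approximate schedule in time $n^{O(\varepsilon^{-1}\log\varepsilon^{-1})}|I|^{O(1)}$, and also in time $2^{O(\varepsilon^{-5})}|I|^{O(1)}$. Both algorithms respect the memory limit exactly. The first exponent is nearly optimal: under the Exponential Time Hypothesis, there is no $\rho\in(0,1)$ for which an approximation scheme runs in time $|I|^{O((1/\varepsilon)^{1-\rho})}$.

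## 1 Introduction

A training step produces activations during its forward phase and consumes them in reverse order during its backward phase. *Offloading* stores some of them in CPU memory in the meantime. A schedule must choose these activations and order their transfers so that the GPU waits as little as possible.

Beaumont, Eyraud-Dubois and Shilova [1] formalized this question for chains. Their main theorem states that it is strongly NP-complete. They solve two relaxations and turn the solutions into heuristics, without approximation guarantees. This leaves open how closely the original problem can be approximated. We prove the following for their model, with no relaxation.

- There is a polynomial-time approximation scheme with exponent $O(\varepsilon^{-1}\log\varepsilon^{-1})$ (Theorem 3).
- There is an efficient scheme, running in time $2^{O(\varepsilon^{-5})}|I|^{O(1)}$ (Theorem 4).
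- Under the Exponential Time Hypothesis (ETH), no scheme has exponent $O((1/\varepsilon)^{1-\rho})$ with $\rho>0$ (Theorem 1). The same reduction implies strong NP-hardness. It uses the temporary memory of operations, which is part of the model of [1].

The usual approach of enumerating large items and treating the others as a fluid meets two obstacles. Memory requirements must be met exactly, so sizes cannot simply be rounded. Moreover, the GPU may wait for many small transfers in turn, so that small errors add up. We therefore work at every size scale. When many activations of a scale are waiting, we send a few of them early, and the memory gained lets us reorder the others. When few are waiting, they can be listed.

Section 2 reviews earlier work. Section 3 gives the model and the lower bound. Section 4 describes the structure of near-optimal solutions, Section 5 derives the two algorithms, and Section 6 concludes.

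## 2 Related Work

### 2.1 Memory Offloading

The systems in [2, 3] select activations by simple rules, such as the type of their layer. The closest work is [1]. It shows that offloading a prefix of the activations is optimal when they are divisible, and it gives a pseudo-polynomial dynamic program for interruptible transfers. Our use of prefixes comes from the first of these results.

Later work combines offloading with recomputation, through dynamic programming [4], integer programming [5], or heuristic planners [6, 7]. We know of no earlier polynomial-time approximation guarantee for Problem 1 below.

### 2.2 Approximation Schemes and Lower Bounds

Grouping items by size is classical [8], as is tabulating an exact resource against a rounded objective [9]. Györgyi and Kis [10] give schemes for the related problem of scheduling with non-renewable resources. There the supply dates are fixed. Here both the availability of an activation and the need for memory depend on the progress of the computation.

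ETH lower bounds for scheduling schemes, based on nearly linear numerical encodings, appear in Chen, Jansen and Zhang [11]. Chen, Tao and Verschae [12] combine gap satisfiability with progression-free sets. Our encoding follows this approach, using Behrend's convexity argument [13] and Beneš routing [14]. As in [1], forward operations serve as bins for transfers. We add separators that make the errors in different bins accumulate.

## 3 Model and Complexity

### 3.1 Computation Model

A chain with $n=L+1\ge2$ layers executes $F_0,\dots,F_L,B_L,\dots,B_0$ in this order, with given nonnegative durations. Operation $F_i$ reads $x_i$ and writes $x_{i+1}$. Operation $B_i$ reads $x_i,x_{i+1},y_{i+1}$ and writes $y_i$, after which $x_{i+1}$ and $y_{i+1}$ are freed. Write $s_j=|x_j|$ and $s(X)=\sum_{j\in X}s_j$. Without offloading, these operations use memory

$$m_{F_i}=\mathrm{ex}^F_i+\sum_{j\le i+1}s_j,\qquad m_{B_i}=\mathrm{ex}^B_i+|y_i|+|y_{i+1}|+\sum_{j\le i+1}s_j ,$$

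where $\mathrm{ex}$ denotes temporary memory. Between two consecutive operations, only the data common to both is stored. The *demand* of an operation $o$ is $d_o=m_o-M_{\rm GPU}$.

We scale sizes so that the bandwidth is $1$. Transfers run one at a time, cannot be interrupted, and may overlap computation. An offloaded activation is transferred once in each direction. The offload of $x_j$ may start once $x_j$ exists, and its prefetch must end before $B_j$ starts. Offloads and prefetches may be interleaved. Events at the same instant occur in a specified order.

The activation $x_j$ is *absent*, and uses no GPU memory, from the moment when both its offload and $F_j$ are complete until its prefetch starts. Thus only activations with $j<i$ can be absent during an operation of layer $i$.

**Problem 1 (Offloading [1]).** Find a schedule of minimum makespan whose memory usage never exceeds $M_{\rm GPU}$.

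A schedule exists exactly when $d_{F_i},d_{B_i}\le\sum_{j<i}s_j$ for all $i$. We assume this easily tested condition and denote the optimum by OPT.

### 3.2 Preliminary Results

Let $K\ge16$ be a power of two, eventually of order $1/\varepsilon$. Constants in Sections 3.2, 4 and 5 are absolute.

Suppose that some transfer is needed, since otherwise the problem is trivial. Let $u$ be the total computation time, and let $x_j$ be the largest activation transferred by an optimal schedule. That schedule never leaves both resources idle, so $\max(u,s_j)\le{\rm OPT}\le u+2ns_j$. By trying $O(n\log n)$ values, all at least $u$, we may assume that we know $T$ with
$$2\,{\rm OPT}\le T\le4\,{\rm OPT}.$$
It then suffices to achieve makespan ${\rm OPT}+O(T/K)$.

Set $\delta=T/(Kn)$. Stretch each duration to the next strictly larger multiple of $\delta$, and prepend a dummy operation of length $\delta$ and demand $0$. Lay the operations consecutively on a *work axis* $[0,U]$, and let $\mu$ be the end of $F_L$. A *position* is one of the $O(Kn)$ multiples of $\delta$ on this axis.

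The *items* are the indices $j\le L$ with $0<s_j\le T$. Section 5.3 will use a subset of them, to which all statements also apply. A *prefix* of a set of items is an initial part in index order. Item $j$ is *available* from the start of $F_j$ to the start of $B_j$, both included. The set $A(t)$ of items available at $t$ is a prefix. It grows as $t$ approaches $\mu$ from either side, and $A(0)=A(U)=\emptyset$.

A *configuration* is a pair $(t,X)$ of a position and a set of items. Its *$C$-part* is $X\cap C$. A *round* goes from $(t,X)$ to $(t',X')$, with $t\le t'$. It *holds* $X\cap X'$ and *moves* $X\triangle X'$. Its *length* is $t'-t$, its *volume* is $s(X\triangle X')$, and its *cost* is the larger of the two. Rounds must satisfy two conditions.

- **(P1)** $X\cup X'\subseteq A(t)\cap A(t')$.
- **(P2)** If an operation $o$ of layer $i$ overlaps $[t,t']$ with positive length, then the held items $j<i$ have total size at least $d_o$. We say that these items are *counted* for $o$.

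A held item can fail to be counted only during its own forward operation. In that case it is the last item of $A(t)\cap A(t')$.

A *segment* is a sequence of consecutive rounds, and its cost and volume are the sums over its rounds. It is *elementary* if each round moves at most one item. A *plan* is a segment from $(0,\emptyset)$ to $(U,\emptyset)$.

**Lemma 1.**

(a) *A schedule of makespan $T'\le T$ that transfers only items yields an elementary plan with $O(n)$ rounds, volume at most $T$ and cost at most $T'+O(T/K)$. In this plan, the configurations containing any given item are consecutive.*

(b) *A plan yields, in polynomial time, a schedule whose makespan is at most the cost of the plan and which transfers only items moved by the plan.*

*Proof.* (a) Cut time at the starts and ends of transfers, obtaining at most $4n+1$ intervals. Assign the extra length of each stretched operation to an interval in which it runs, and the dummy operation to the first interval. At each cut, record the work done and the items whose offload is complete but whose prefetch is not. Conditions (P1) and (P2) follow from the validity of the schedule.

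Round the recorded work down to multiples of $\delta$. Operation boundaries are multiples of $\delta$, so (P1) is preserved and no round acquires an overlap with a new operation. Stretching and rounding add $O(n\delta)$ to the cost.

(b) Merge consecutive rounds of length zero, which does not increase the cost. Execute each round by running its computation in parallel with its transfers, offloads first, and waiting for both to finish. For now, an operation may be suspended while keeping its memory.

Condition (P1) gives the precedence constraints, and (P2) gives the memory bound during rounds of positive length. During a round of length zero, the set stored on the CPU and not in transit always contains the set held by the preceding round or the set held by the following one. The data in use at that position is also in use in the operations on both sides of it. So the memory bound holds there too.

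Finally, run each operation without suspension from its starting time, with its original duration. Keep only the first offload and last prefetch of each item, and drop both if the item is never absent. These changes do not increase memory usage. ∎

### 3.3 Complexity Results

**Theorem 1.** *Assume ETH and let $\rho\in(0,1)$. No algorithm computes a $(1+\varepsilon)$-approximation for Problem 1, for all $\varepsilon\in(0,1)$, in time $|I|^{O((1/\varepsilon)^{1-\rho})}$. In particular, time $2^{O((1/\varepsilon)^{1-\rho})}|I|^{O(1)}$ is impossible. This holds even when all numbers are polynomially bounded integers and backward operations take no time.*

We use two known results. First, ETH excludes time $2^{o(N_0)}$ for 3SAT with $N_0$ clauses [15]. Second, Dinur's quasi-linear PCP [16] and the linear-size occurrence reduction of [17] give the following statement.

> There are constants $\gamma\in(0,1)$ and $\Delta$, and a polynomial-time map from 3SAT instances with $N_0$ clauses to formulas $\varphi$ with $N\le N_0\log^{O(1)}N_0$ clauses. Each clause of $\varphi$ has at most three literals, and each variable occurs at most $\Delta$ times. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates at least $\gamma N$ clauses of $\varphi$.

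We first encode $\varphi$ by numbers. Consider a multiset of positive integers and a list of *nodes*, where node $k$ has an arity $a_k$ and a target $b_k$. An *allocation* gives disjoint submultisets to the nodes, and may leave numbers unused. Node $k$ is *exact* if it receives $a_k$ numbers with sum $b_k$.

**Lemma 2.** *Fix an integer $r\ge1$. From $\varphi$ one can construct in polynomial time $O(N)$ numbers and $O(N)$ nodes, with arities at most $\Delta+3$ and with numbers and targets of size $O(N^{1+4/r})$. If $\varphi$ is satisfiable, some allocation makes every node exact. Otherwise, every allocation has at least $\gamma N/\Delta$ inexact nodes.*

*Proof.* Let $D=\lceil(3N)^{1/r}\rceil$. Give the variables distinct *addresses* in $[D]^r$, and do the same for the clauses. Give each occurrence a colour $c\in\{0,\dots,3\Delta-1\}$ that encodes its rank at its variable and its place in its clause. The occurrences of one colour define a partial injection from variable addresses to clause addresses. Extend it to a permutation $\pi$ of $[D]^r$.

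Such a permutation is a product of $2r-1$ permutations, the $h$-th of which changes only coordinate $i_h$, where $(i_h)=(1,\dots,r,\dots,1)$. To see this, form a bipartite multigraph by joining the last $r-1$ coordinates of each $v$ to those of $\pi(v)$. It is $D$-regular, so it splits into $D$ perfect matchings. Change the first coordinate to the number of the matching, route each matching recursively, and then set the first coordinate to its final value.

Each occurrence thus follows addresses $v^0,\dots,v^{2r-1}$. Create for it a *wire* of type $(c,h)$ and address $v^h$ for each $h$. Wires of the same type have distinct addresses.

A number is specified by the following digits: an indicator vector of its type, its address $v$, the value $\|v\|^2$, two registers numbered $0$ and $1$, and a payload. A wire gives a *low* number with payload $0$ and a *high* number with payload $2^c$. If $h<2r-1$, both numbers contain $v^h_{i_{h+1}}$ in register $h\bmod2$. All other register entries are zero.

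Put $\Lambda=2^{3\Delta}$. There are three kinds of nodes.

- For $1\le h\le2r-1$, a *relay* is incident to wires $h-1$ and $h$ of an occurrence. Its target payload is $2^c$.
- A *variable node* is incident to the first wires of the occurrences of a variable. For each truth value it has a private number with payload $\Lambda-\sum2^c$, summed over the occurrences made true. Its target payload is $\Lambda$.
- A *clause node* is incident to the last wires of the occurrences in a clause. For each proper subset of these occurrences it has a private number with payload $\Lambda-\sum2^c$, summed over the subset. Its target payload is $\Lambda$.

Private numbers have type "variable" or "clause" and the address of their node. A node is meant to take one number from each incident wire, and one private number unless it is a relay. This determines its arity and all the other digits of its target. Choose the radix of each digit so that sums of $\Delta+3$ numbers have no carries. All numbers and targets are then $O(D^{r+4})=O(N^{1+4/r})$.

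We claim that an exact node takes numbers only as intended. The indicator digits force the types. At a variable or clause node with address $v$ and arity $a$, the addresses $w$ received satisfy $\sum w=av$ and $\sum\|w\|^2=a\|v\|^2$. Hence $\sum\|w-v\|^2=0$. At relay $h$, register $(h-1)\bmod2$ determines coordinate $i_h$ of one address, and the address sum determines it for the other. The preceding argument then applies to the remaining coordinates. This proves the claim.

The colours at a variable or clause are distinct, so the payloads have the following effect.

- An exact relay takes exactly one high number.
- An exact variable node selects a truth value and takes the high numbers of precisely the occurrences that it makes true.
- An exact clause node takes at least one low number from its wires.

Given a satisfying assignment, send the high number of each wire towards the variable if the occurrence is true, and towards the clause otherwise. Send the low number the other way. Suitable private numbers make all nodes exact.

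Conversely, suppose that a clause node, its relays and its variable nodes are exact. The clause takes a low number from some occurrence. Following the relays backwards shows that the variable takes the high number of that occurrence, so the clause is satisfied. Each inexact node affects at most $\Delta$ clauses, which proves the last assertion. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $r>4/\rho$, and let $m$ be the number of nodes. Let $H\ge N$ be an integer bound on all numbers and targets, with $H=O(N^{1+4/r})$. Set
$$Z=(\Delta+3)H,\qquad V_k=2Za_k+b_k,\qquad S=\sum_{k=1}^m(V_k+Z),\qquad E=\frac{\gamma N}{3\Delta}.$$
Note that $E<H$.

The chain starts with layers of duration zero whose inputs are the *pool* activations, one of size $2Z+p$ for each number $p$. For each $k=1,\dots,m$, it continues with four forward operations:

1. an operation of duration $V_k$;
2. a *check* of duration zero, whose output is a *separator* $z_k$ of size $Z$;
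3. an operation of duration $Z$;
4. another check of duration zero.

All other activations, all gradients and all backward durations are zero. Let $M_{\rm GPU}$ be the total size of the activations. Only checks use temporary memory. Choose it so that the demand $d_h$ of the $h$-th check equals the total duration of the operations before it. If the resulting instance is infeasible, the next paragraph shows that $\varphi$ is unsatisfiable.

Suppose that all nodes can be made exact. Offload the pool activations allocated to node $k$ during the operation of duration $V_k$, and offload $z_k$ during the following operation of duration $Z$. Every check is met without waiting. Prefetching everything at the end gives makespan $2S$.

Conversely, consider a schedule of makespan at most $2S+E$. Let $t_h$ be the time of check $h$. Let $Y_h$ be the set of nonzero activations whose offload is complete at that check, with $Y_0=\emptyset$. At least $S$ units must be prefetched after the last check, so $t_{2m}\le S+E$. The GPU therefore waits at most $E$ before any check, and
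$$d_h\le s(Y_h)\le t_h\le d_h+E .$$

It follows that $Y_{2k}\setminus Y_{2k-1}$ has size within $E$ of $Z$, so it consists of one separator. By induction on $k$, this separator is $z_k$: the earlier ones have been sent and the later ones do not yet exist. Consequently $G_k=Y_{2k-1}\setminus Y_{2k-2}$ contains only pool activations. Its size is within $E$ of $V_k$, which forces $|G_k|=a_k$.

For $k\ge2$, the offload of $z_{k-1}$ starts after check $2k-3$ and precedes all offloads of $G_k$. Considering both the channel and the GPU gives
$$t_{2k-1}\ge t_{2k-3}+Z+\max(V_k,s(G_k)).$$
Also $t_1\ge\max(V_1,s(G_1))$ and $t_{2m}\ge t_{2m-1}+Z$. Summing yields $\sum_k(s(G_k)-V_k)^+\le E$. The last demand gives $\sum_k(s(G_k)-V_k)\ge0$. Thus $\sum_k|s(G_k)-V_k|\le2E$, and the sets $G_k$ define an allocation with at most $2E<\gamma N/\Delta$ inexact nodes. So $\varphi$ is satisfiable.

An approximation with $\varepsilon=E/(2S)$ therefore decides satisfiability. Since $1/\varepsilon=O(N^{1+4/r})=O(N^{1+\rho})$, the assumed algorithm would take time $2^{O(N^{1-\rho^2}\log N)}=2^{o(N_0)}$. This contradicts ETH. ∎

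All numbers in this reduction are polynomially bounded. It therefore also proves strong NP-hardness, and excludes a fully polynomial scheme unless P = NP.

## 4 Structure of Near-Optimal Solutions

Define
$$\theta_l=2^{-l}T,\qquad \Phi_l=\{j:s_j\le\theta_l\},\qquad C_l=\Phi_l\setminus\Phi_{l+1},$$
where $j$ ranges over items. We call $C_l$ a *class*. Let $l_0=2\log_2K$. The items of $\Phi_{l_0}$, of size at most $T/K^2$, are *small*, and the others are *big*. Let $l_1$ be the least $l\ge l_0$ with $\theta_l\le\delta$. Then $l_1-l_0\le\log_2n$. Put $W=4K^3$.

A configuration $(t,X)$ *misses* the items of $A(t)\setminus X$. It is *$C$-saturated* if it misses no item of $C$. To *saturate* it for $C$ is to add its missing items of $C$.

Suppose that neither end of a segment misses $j$. To *pin* $j$, add it to all configurations in which it is available. Before the first of these and after the last, insert a copy without $j$, unless that configuration is an end of the segment. Conditions (P1) and (P2) are preserved, and an elementary segment stays elementary. Cost and volume grow by at most $2s_j$. Every round of positive length throughout which $j$ is available now holds $j$.

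For segments lying on one side of $\mu$, we give the argument for the left side. Reversing the work axis gives the argument for the right side.

### 4.1 Items of Similar Size

Fix a class $C=C_l$ and write $\theta=\theta_l$. Divide $(\theta/2,\theta]$ into $2K$ intervals of width $\theta/(4K)$. This partitions $C$ into *subclasses*. A set $X$ is *nearly sorted on $C$* if there is a set $E\subseteq C$ of at most $4K$ exceptions such that $(X\cap C')\setminus E$ is a prefix of $C'\setminus E$ for every subclass $C'$.

The next two lemmas only copy configurations and change their $C$-parts. They keep the segment elementary and leave its ends unchanged.

**Lemma 3.** *Consider an elementary segment with $C$-saturated ends, in which each item of $C$ belongs to consecutive configurations and $N$ items of $C$ are moved. All configurations can be made nearly sorted on $C$, at extra cost and volume $O(N\theta/K)$. If a configuration contained a given prefix of $C$, then it and its copies still do.*

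*Proof.* The items of $C$ present in all configurations are those available at both ends. They form a prefix, which we leave untouched and remove from $C$. Exactly $N$ items of $C$ now occur in the segment. If $N\le K$, take them as exceptions. Assume $N>K$.

*Gaining memory.* Cut $C$ into groups of $K$ consecutive items, ignoring an incomplete last group. We choose *guards* in the first $3\lceil N/K\rceil$ groups, or in all groups if there are fewer. If some item of a group never occurs, it is the guard. Otherwise the guards are an item that enters last and an item that leaves first. In both cases, a round that does not hold the whole group fails to hold one of its guards.

Pin all guards, at cost $O(N\theta/K)$. At most $2N$ items of $C$ now occur, and each is moved at most twice.

For a round of the resulting segment, let $R$ be the set of items of $C$ available throughout it. Let $h$ be the number of items of $R$ that it does not hold. Call the round *crowded* if $h\ge2K$. We claim that, in a crowded round of positive length, pinning has increased the counted size by at least
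$$\min(h,2N)\,\frac{\theta}{4K}. \tag{1}$$

Call a group *inner* if it lies in $R$ and avoids the last item of $R$. At most $K$ items of $R$ lie outside inner groups. So at least $(h-K)/K\ge h/(2K)$ inner groups were not entirely held before pinning. If all inner groups have guards, each of these groups gains a counted item. Otherwise all $3\lceil N/K\rceil$ guarded groups are inner. At most $N/K$ of them were entirely held, so at least $2N/K$ gain a counted item. Each gained item has size greater than $\theta/2$, which proves (1).

*Reordering.* Take a maximal run of crowded rounds. Each end of the run is either saturated or an end of an uncrowded round. Its $C$-part is therefore a prefix of $C$ with fewer than $2K$ items removed. Let $E$ consist of the items removed at the two ends.

In every configuration $X$ of the run and every subclass $C'$, replace $(X\cap C')\setminus E$ by the prefix of $C'\setminus E$ with the same cardinality. The ends of the run do not change. Condition (P1) and containment of prefixes are preserved. Each move is replaced by a move in the same subclass, so cost and volume grow by at most $4N\theta/(4K)$ over all runs.

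In a round, the newly held items lie in $R$ and were not held before, so there are at most $\min(h,2N)$ of them. Each replaces an item of the same subclass with a larger index, and is counted whenever that item was. Each replacement loses at most $\theta/(4K)$ in size. By (1), condition (P2) still holds.

Every configuration outside these runs has as its $C$-part a prefix with fewer than $2K$ items removed, so it is already nearly sorted. ∎

**Lemma 4.** *Consider an elementary segment on one side of $\mu$, with $C$-saturated ends, whose configurations each miss at most $4K^2$ items of $C$. Let $N$ items of $C$ be available at exactly one end. At extra cost and volume $O(N\theta/K)$, we can ensure that each item of $C$ belongs to consecutive configurations, and that every missing item of $C$ is among the last $W$ available items of $C$.*

*Proof.* Replace each $C$-part by the union of the $C$-parts up to it. This only cancels moves, and the saturated last configuration is unchanged.

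Call an item *old* if some configuration misses it while at least $W$ later items of $C$ are available. Number the $N$ newly available items in order. If item number $p$ is old, choose a multiple $q$ of $W$ in $(p,p+W]$. Then $q\le N$, and item number $p$ is missing in the first configuration in which item number $q$ is available. Hence there are at most $4K^2N/W=N/K$ old items. Pin them.

An old item is now missing only in copies of the first configuration in which it is available. By (P1), all items that become available in that configuration were missing there, so there are at most $4K^2\le W$ of them in $C$. They are the last available items of $C$. The other items satisfy the conclusion by definition. ∎

### 4.2 Many Waiting Items

Fix $\Phi=\Phi_l$, $\theta=\theta_l$ and $\sigma=K\theta$. The *backlog* of a configuration is the total size of its missing items in $\Phi$. A configuration is *low* if its backlog is at most $4\sigma$. An *excursion* is a segment whose ends are low and whose other configurations are not.

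**Lemma 5.** *An elementary excursion of volume $V$ can be replaced by a segment between the $\Phi$-saturated versions of its ends, at extra cost $O(\sigma+V/K)$, with the following properties.*

1. *Every $\Phi$-part is a prefix of $\Phi$.*
2. *Each new configuration $(t,X)$ agrees outside $\Phi$ with an old configuration whose position $t^\circ$ satisfies $A(t^\circ)\subseteq A(t)$.*
3. *Each round moves either one item outside $\Phi$, or only items of $\Phi$.*

*The number of rounds grows by at most a constant factor.*

*Proof.* Number the configurations $(t_r,X_r)$ and put $\phi_r=s(X_r\cap\Phi)$. Let $\Pi_r$ be the shortest prefix of $\Phi$ of size at least $\phi_r+3\sigma$, or $\Phi$ itself if there is none. If configuration $r$ is not low, then
$$\Pi_r\subseteq A(t_r),\qquad \phi_r+3\sigma\le s(\Pi_r)\le\phi_r+3\sigma+\theta .$$

Declare *special* the first round, the last round, and one round whose interval contains $\mu$, if there is one. For a special round ending at configuration $r$, use $\Pi_r\cap A(t_{r-1})\cap A(t_r)$ as the $\Phi$-part at both its ends. This prefix either contains every item of $\Phi$ available throughout the round, or has size at least $\phi_r+3\sigma$. In both cases (P2) is preserved. Its size lies in $[\phi_r,\phi_r+4\sigma]$.

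The other rounds form at most two runs. Each run lies on one side of $\mu$ and has no low configuration. Cut a run on the left greedily into *chunks*, each being a maximal sequence of volume at most $\sigma$ or a single round of larger volume. Two consecutive chunks have total volume greater than $\sigma$, so there are $O(1+V/\sigma)$ chunks. We give configuration $r$ the $\Phi$-part $\Pi_r$ at every chunk boundary.

A round of volume greater than $\sigma$ moves an item outside $\Phi$. Its two prefixes $\Pi_r$ coincide, and (P1) and (P2) hold.

Now take a chunk of volume at most $\sigma$, from configuration $a$ to configuration $b$. Merge all its rounds that move no item outside $\Phi$ into one round of the same total length. Place this round first, and let it change $\Pi_a$ into $\Pi_b$. Then perform the remaining rounds with their original order and lengths, with $\Phi$-part $\Pi_b$.

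These remaining rounds are only shifted towards $\mu$, so their items outside $\Phi$ stay available. Also $\phi_b+3\sigma\le\phi_a+4\sigma$ and configuration $a$ is not low, so $\Pi_b\subseteq A(t_a)$. This proves (P1).

For (P2), the items outside $\Phi$ that the chunk does not move contribute as before. All other items previously contributed at most $\phi_a+\sigma$. The new $\Phi$-part alone contributes at least
$$\min(\phi_a,\phi_b)+3\sigma-\theta\ge\phi_a+\sigma .$$

The merged round has volume at most $|\phi_a-\phi_b|+\theta$. Its cost thus exceeds the total cost of the rounds it replaces by at most $\theta$. Over all chunks this is $O(\theta+V/K)$.

It remains to join the saturated ends, the special rounds and the runs. At most six rounds of length zero suffice, each between two prefixes whose sizes differ by $O(\sigma)$. ∎

### 4.3 Regular Plans

A set $X$ is *regular*, with *level* $\ell\in[l_0,l_1]$ and *front* $A$, a prefix of the items, if the following hold.

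- **(R1)** $X\cap\Phi_\ell$ is a prefix of $\Phi_\ell$.
- **(R2)** $X$ is nearly sorted on $C_l$ for every $l<\ell$.
- **(R3)** For $l_0\le l<\ell$, the set $X\cap C_l$ is obtained from $A\cap C_l$ by removing some of its last $W$ items.

**Theorem 2.** *A schedule of makespan $T'\le T$ that transfers only items yields a plan with $O(n^2)$ rounds and cost at most $T'+O(T/K)$, in which every configuration $(t,X)$ is regular with a front contained in $A(t)$. Moreover, each round either moves at most one item or, for some $l$, only changes one prefix of $\Phi_l$ into another.*

*Proof.* Start from Lemma 1(a) and apply Lemma 3 to each big class on the whole plan. This costs $O(T/K)$, since the moved items have total size at most $T$.

To *close* an excursion at level $l$, replace it using Lemma 5 for $\Phi_l$. Join each old end to its saturated version by elementary rounds of length zero. The segment supplied by Lemma 5 is *closed* and will not be modified again. The rest of the plan, including the joining rounds, consists of *open* segments. The joining rounds have total volume at most $8K\theta_l$, and their configurations are low.

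First close, at level $l_0$, an excursion containing a round whose interval contains $\mu$. This costs $O(T/K)$. The two remaining open segments lie on opposite sides of $\mu$. On each side, the small items available in the open segment have total size at most $T+4T/K\le2T$. Indeed, they all belong to the saturated version of a low configuration, whose small items had total size at most $T$.

We now process $l=l_0,\dots,l_1-1$. Before step $l$, the following invariant holds. Each open segment is elementary, lies on one side of $\mu$, and has $\Phi_l$-saturated ends. Each of its configurations $(t,X)$ satisfies (R2) and (R3) for the classes of index less than $l$, with front $A(t)$.

Let $\sigma=K\theta_l$. Step $l$ has two parts.

(i) Split the open segments into excursions for $\Phi_l$. Close each excursion in which the backlog somewhere exceeds $2K\sigma$. Going towards $\mu$, the backlog decreases only through moves. Such an excursion therefore has volume $V\ge2K\sigma-4\sigma\ge K\sigma$, and closing it costs $O(V/K)$. The total volume of the open segments decreases by at least $V-8\sigma\ge V/2$.

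(ii) The open segments now have $\Phi_l$-saturated ends and backlog at most $2K^2\theta_l$. Their configurations therefore miss at most $4K^2$ items of $C_l$. Apply Lemma 4 and then Lemma 3 to $C_l$ in each of them. Lemma 3 preserves containment of prefixes, so the invariant holds for $l+1$.

On each side of $\mu$, a small item is available at exactly one end of at most one open segment. All applications of (ii) thus add $O(T/K)$ to cost and volume. The open volume is initially $O(T)$, so the volumes $V$ of all excursions closed in (i) sum to $O(T)$. These closures also cost $O(T/K)$ in total.

Finally, give each remaining open round $[t,t']$ the $\Phi_{l_1}$-part $\Phi_{l_1}\cap A(t)\cap A(t')$ at both ends. Join these rounds to each other and to the ends of their segments by rounds of length zero. The prefixes vary monotonically on each side, so this costs at most $2s(\Phi_{l_1})\le2n\delta=2T/K$.

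The resulting configurations are regular with level $l_1$. Those closed at level $l$ are regular with level $l$, by the invariant and Lemma 5. The assertion about the moves of a round follows from the construction.

Each closure in (i) has $V\ge K^2\delta$, so there are $O(n)$ closures, each adding $O(n)$ joining rounds. Each item is pinned at most twice in each of $O(n)$ segments. Hence the plan has $O(n^2)$ rounds. ∎

## 5 Dynamic Programming Algorithms

### 5.1 A Scheme with a Nearly Optimal Exponent

**Theorem 3.** *For $0<\varepsilon\le1/2$, a $(1+\varepsilon)$-approximation for Problem 1 can be computed in time $n^{O(\varepsilon^{-1}\log\varepsilon^{-1})}|I|^{O(1)}$.*

*Proof.* We enumerate a family containing all regular sets. There are $n^{O(1)}$ choices for the level, the front and the prefix in (R1).

On a big class, a nearly sorted set is specified by at most $4K$ exceptions, their membership, and $2K$ prefix lengths. This gives $n^{O(K)}$ choices for each of the $2\log_2K$ big classes.

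On a class governed by (R3), the same information is needed only for $W$ known items. This gives $(W+1)^{O(K)}=2^{O(K\log K)}$ choices for each of at most $\log_2n$ classes.

The family therefore has size $n^{O(K\log K)}$. Build the directed graph whose vertices are the configurations with a set in this family, and whose arcs are the rounds satisfying (P1) and (P2), weighted by cost. By Theorem 2, a shortest path from $(0,\emptyset)$ to $(U,\emptyset)$ has cost ${\rm OPT}+O(T/K)$. Apply Lemma 1(b), with $K$ a sufficiently large multiple of $1/\varepsilon$. ∎

The exponent depends on $K$ for two reasons: big items are chosen among $n$ candidates, and all small classes are recorded simultaneously. We remove these two dependencies in turn.

### 5.2 Selecting the Big Items

**Lemma 6.** *In time $2^{O(K^5)}|I|^{O(1)}$ one can list sets of at most $K^2$ big items such that, for one of these sets, some plan of cost ${\rm OPT}+O(T/K)$ moves no other big item.*

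*Proof.* Apply Lemma 1(a) to an optimal schedule. The plan moves at most $K^2/2$ big items, twice each. We modify it so that these items can be recovered by a short sequence of guesses.

Put $\eta=T/K^3$. Call two big items *alike* if their values $\lfloor s_j/\eta\rfloor$ agree. Replacing each moved big item once by an alike item adds $O(K^2\eta)=O(T/K)$ to the cost.

*Late items.* Let $P$ be the shortest prefix of the small items with size at least $2T$, and let $i^*$ be its last index. If there is no such prefix, let $P$ contain all small items and set $i^*=L$. In both cases $s(P)\le3T$. Big items after $i^*$ are *late*.

If there are late items, the unmoved items of $P$ have total size at least $T$. Pin a subset of them with total size between $T/K$ and $2T/K$. In each family of alike late items, replace the moved items by the same number of earliest ones, preserving their order. Indices do not increase. The loss in size is at most $K^2\eta=T/K$, and whenever a late item is counted, the pinned items are counted too and cover this loss. The moved late items are now determined by $O(K^3)$ counts, each at most $K^2$.

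*Cells.* Give each layer $i\le i^*$ a weight equal to the stretched lengths of $F_i$ and $B_i$, plus $s_i$ if $i$ is a small item. The total weight is $O(T)$. Mark layers $0$ and $i^*$, and greedily mark $O(K^3)$ further layers, so that each maximal interval of unmarked layers below $i^*$ has weight at most $\eta$. Call these intervals *cells*.

The forward operations of a cell occupy a closed interval of the work axis, and so do its backward operations. These two intervals are its *spans*. All spans are pairwise disjoint. A span is *visible* if it contains the position of a configuration. Otherwise it lies inside one round, and by (P1) that round involves no item of the cell.

Consider a visible span $[a,b]$ of a cell containing a moved big item. Let $X$ and $X'$ be the first and last sets positioned in it, and let $Y$ be the union of all sets positioned in it. Shorten the entering round to end at $a$, and the leaving round to start at $b$.

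In between, for a forward span, start from $X$, add each item of $Y$ as soon as it is available, and pass from $Y$ to $X'$ at $b$. Make all these moves in rounds of length zero. For a backward span, use the mirror construction. The volume does not increase, and the cost grows by at most $b-a\le\eta$. An operation of layer $i$ in the span now counts $\{j\in Y:j<i\}$, which includes everything it counted before.

Enlarge $Y$ in this construction as follows. Add all small items of the cell. Call an item *dust* if it precedes the cell and has size at most $\eta$. Add dust until none is left or at least $\eta$ has been added. This costs $O(\eta)$.

There is now a number $\lambda$ between the old and new sizes of the dust in $Y$ that is either a multiple of $\eta$ or the total size of all dust. Thus $\lambda$ has $O(K^3)$ possible values. Every operation $o$ of layer $i$ in the span satisfies
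$$\lambda+s(\{j\in Y:\ j<i,\ j\text{ is not dust}\})\ge d_o , \tag{2}$$
and (2) implies (P2). At most $K^2$ spans are treated, at total cost $O(T/K)$. Each moved big item is still moved twice.

*Guessing the remaining items.* Treat the moved big items that are not late in increasing order of their original indices. If the current item $j$ is a marked layer, guess it. Otherwise guess its cell, the value $\lfloor s_j/\eta\rfloor$, and which spans of the cell are visible. For each visible span, guess $\lambda$, which previously treated big items belong to $Y$, and which items of $P$ of size greater than $\eta$ belong to $Y$. There are at most $3K^3$ items of the last kind, so there are $2^{O(K^3)}$ choices.

From these guesses, compute the last layer $h$ of the cell such that all operations of layers at most $h$ in its visible spans satisfy (2) with the untreated big items left out. Untreated items have index at least $j$, so $h\ge j$.

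Among the items of the cell that are alike to $j$ and have index at most $h$, let $j'$ be the largest one that is unmoved or equal to $j$. Break ties by index. Then $s_{j'}\ge s_j$. Moreover, $j'$ is among the $K^2$ largest items of the cell that are alike to $j$ and have index at most $h$, so we can guess it by its rank.

Substitute $j'$ for $j$, both in the sets $Y$ and in the rounds outside the visible spans of the cell. Outside these spans, $j$ occurs only between the two spans of its cell, where $j'$ is also available and counted. Inside a visible span, layers up to $h$ satisfy (2) without $j$. Later layers count $j'$ whenever they counted $j$. Hence (P1), (P2) and all inequalities (2) are preserved.

There are at most $K^2$ such steps, each with $2^{O(K^3)}$ choices. Enumerating them together with the counts of late items gives the list. ∎

### 5.3 An Efficient Scheme

**Theorem 4.** *For $0<\varepsilon\le1/2$, a $(1+\varepsilon)$-approximation for Problem 1 can be computed in time $2^{O(\varepsilon^{-5})}|I|^{O(1)}$.*

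*Proof.* Try each set from Lemma 6, keeping as items only that set and the small items. For the correct set and large enough $K$, Lemma 1(b) gives a schedule of makespan ${\rm OPT}+O(T/K)\le T$. Theorem 2 then gives a regular plan of cost ${\rm OPT}+O(T/K)$ on these items.

From now on, let $C_{l_1}$ stand for $\Phi_{l_1}$. The *rank* of a round is the least $l$ such that it moves an item of $C_l$. A round that moves nothing has rank $l_1$.

*Tidy plans.* Put $g=\log_2(KW)$, so that $g>l_0$. A subset of $\Phi_l$ is *$l$-tidy* if it differs in at most one item from the $\Phi_l$-part of a set $X$ with the following properties:

- $X$ satisfies (R1) and (R3) for some level $\ell$ and front $A$;
- $X\cap C_{l'}=A\cap C_{l'}$ whenever $l+g\le l'<\ell$.

Only the big items and $g$ windows of $W$ items are unconstrained. So the $l$-tidy sets can be enumerated, and there are at most $2^{K^2+gW}n^{O(1)}=2^{O(K^3\log K)}n^{O(1)}$ of them. The $\Phi_{l+1}$-part of an $l$-tidy set is $(l+1)$-tidy. Call a round of rank $l$ *tidy* if the $\Phi_l$-parts at both its ends are $l$-tidy.

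We can make every round of our plan tidy at extra cost $O(T/K)$. Rounds of rank $l_1$ and rounds that change one prefix into another are already tidy. Consider a round moving one item $j$ of rank $l<l_1$. Choose the end with the shorter front $A$, and let $\ell$ be its level. All items of $A$ are available throughout the round.

Let $D$ consist of the items of $A$ that this end lacks in the classes $l+g\le l'<\ell$. By (R3),
$$s(D)\le2W\theta_{l+g}\le4s_j/K .$$
Add $D$ just before the round, using one round of length zero per class and starting with the smallest sizes. Remove it just afterwards in reverse order. The original round is now tidy. So is each inserted round, because all classes of smaller items are complete when it takes place. The plan has volume $O(T)$, so the total extra cost is $O(T/K)$.

The plan now has $O(n^3)$ rounds. Round the cost of every round up to a multiple of $T/(Kn^3)$. This adds $O(T/K)$, and only $O(Kn^3)$ total costs need to be considered.

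*The recurrence.* We keep memory sizes exact. The *shortfall* of a sequence of rounds is the maximum, over its rounds and the operations they overlap, of the demand minus the counted size. It is $-\infty$ if there is no overlap.

For $l$-tidy sets $Y,Y'$, define ${\rm SHORT}_l(t,Y,t',Y',c,f)$ as the least shortfall of a sequence of tidy rounds that

- goes from $(t,Y)$ to $(t',Y')$ and involves only items of $\Phi_l$;
- satisfies (P1) and has rounded cost at most $c$.

The value is $+\infty$ if there is no such sequence. The bit $f$ handles the one item that may be held without being counted. If $f=1$ and the operation running just after $t$ is $F_j$, its demand is raised by $s_j$. This records that $j$ is held in a class of larger items.

Such a sequence splits into rounds of rank $l$ and maximal blocks of rounds of greater rank. The sets at all junctions are $l$-tidy. Within a block, the $C_l$-part is a constant set $Z$, which must be available at both ends of the block. The best shortfall of the block is the corresponding value of ${\rm SHORT}_{l+1}$ minus $s(Z)$. The bit for that value is set exactly when the block starts with a forward operation $F_j$ such that $j\in Z$, or such that the demand of $F_j$ was already raised.

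Conversely, every concatenation of these rounds and blocks is an admissible sequence. Thus ${\rm SHORT}_l$ is obtained by minimizing the largest arc value along a path. The vertices record a position, an $l$-tidy set and the rounded cost spent, and the arcs are the tidy rounds of rank $l$ and the blocks. For $l=l_1$ there are no blocks.

Compute the tables for $l=l_1,\dots,0$, in time $2^{O(K^3\log K)}|I|^{O(1)}$. Take the least $c$ with ${\rm SHORT}_0(0,\emptyset,U,\emptyset,c,0)\le0$. Backtracking gives a plan satisfying (P1) and (P2). It has polynomially many rounds, since each round that changes the configuration has positive rounded cost.

For the correct set of big items, $c\le{\rm OPT}+O(T/K)$. Lemma 1(b) completes the proof, with $K=\Theta(1/\varepsilon)$. ∎

## 6 Conclusions

Offloading on chains is strongly NP-hard, but it admits an efficient approximation scheme that uses no extra memory and transfers whole activations without interruption. It also admits a scheme with exponent $O(\varepsilon^{-1}\log\varepsilon^{-1})$. Under ETH, this exponent cannot be lowered to $O((1/\varepsilon)^{1-\rho})$ for any $\rho>0$.

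We have not shown that a single algorithm achieves both properties, that is, time $2^{\tilde O(1/\varepsilon)}|I|^{O(1)}$. The constants in our schemes are large, and we make no claim about their practical speed. It would also be interesting to extend the structure theorem to schedules that combine offloading with recomputation.
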